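\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\PV}{\P[\mathrm{AoI}\ge v]}
\allowdisplaybreaks

\begin{document}

\title{The Exact Decay Rate of the Age of Information Violation Probability in a Queueing Model of Hyperledger Fabric}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Hyperledger Fabric (HLF), a status update is rejected if an earlier one is committed while it is in flight, but it still loads the network. Existing formulas for the age of information (AoI) in HLF treat successive consensus latencies as independent. In this paper, we determine the exact exponential decay rate of the AoI violation probability when the latencies are generated by the consensus process itself. The model has Poisson target and background traffic, any block size and timeout, and any number of stable first-come-first-served stages with light-tailed service times that are stochastically nondecreasing in the block's size. The rate is $\min\{\rho,\theta^*\}$, where $\rho$ is the update rate and $\theta^*$ is given by explicit scalar equations. It satisfies $\beta/2<\theta^*<\beta$, where $\beta$ is the latency exponent of the worst stage, and it can depend on the order of the stages. When $\rho>\theta^*$ and the endorsing latency is bounded, the independence assumption underestimates the violation probability by an exponentially growing factor. We also obtain, for arbitrary arrivals and latencies, the best possible bound on the violation probability in terms of a tail bound on the AoI without version checks.
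\end{abstract}

\section{Introduction}

A monitoring application acts on the most recent status that it has stored, and the age of information (AoI) \cite{KYG} measures how old that status is. For alarms and control loops, the relevant quantity is the AoI violation probability, the fraction of time during which the AoI is at least a target $v$. This probability must be small, so a designer needs to know how fast it decreases with $v$.

The AoI distribution is understood in many queueing systems. General sample path formulas are given in \cite{Inoue,Champati1}. In \cite{Kesidis}, blocking systems with stationary input are studied, with explicit results in the renewal case. Tail bounds for first-come-first-served (FCFS) systems are derived in \cite{Champati2,Fidler}. For the latency of independent FCFS queues in series, the decay rate is that of the worst single queue, whatever the order of the queues \cite{Ganesh,Lelarge}. However, in the blocking models a rejected packet puts no load on the server, and in the FCFS models every served packet refreshes the monitor.

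The Hyperledger Fabric (HLF) blockchain \cite{Fabric} has neither property. It uses optimistic concurrency control \cite{Kung}: a transaction passes through the whole consensus process before the multi-version concurrency control (MVCC) verification accepts or rejects it. The effects of the block size and the timeout on the AoI and the latency are measured in \cite{Suitable,Latency}. Kim, Lee, Park and Lee \cite{Source} introduced the HLF blockchain-enabled monitoring network (HeMN) and derived its AoI violation probability, and \cite{Journal} extends the analysis to the average and peak AoI. Both papers take the consensus latencies to be independent and identically distributed (i.i.d.) Gamma variables, fitted to measurements. However, while one update is delayed, other transactions accumulate behind it and delay the next one. The AoI contains the sum of these two latencies, so its tail depends on a correlation that the fitted distribution does not record.

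In this paper, we analyze the HeMN without the independence assumption. Our contributions are the following.
\begin{enumerate}
\item We find the exact decay rate of the AoI violation probability for Poisson target and background traffic, size-or-timeout block generation, and a series of stable light-tailed FCFS stages whose service times are stochastically nondecreasing in the block's size (Theorem~\ref{thm:main}).
\item In this model, we show that the rate can be set by a pair of stages, one that creates a delay and a later one that clears the resulting backlog slowly. We also show that it is unimodal in the target successful transmission probability (STP) (Corollaries~\ref{cor:pair} and~\ref{cor:stp}).
\item For arbitrary arrivals and latencies, we find the worst violation probability compatible with a given tail bound on the AoI without MVCC verification (Theorem~\ref{thm:free}). For causal systems with Poisson updates of rate at least $\beta$, we show that a Gamma latency distribution with rate $\beta$ guarantees the decay rate $\beta/2$ and no more (Corollary~\ref{cor:gamma}).
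\end{enumerate}

The longest-path representation of queues in series and the exponential change of measure are standard tools; see, e.g., \cite{Ganesh,Lelarge}. The fact that one passage through a queue generates the work seen by the next is familiar from feedback queues \cite{Takacs,Boxma}. Two further difficulties arise here. Two longest paths through the same blocks must be controlled jointly. Moreover, a rare backlog has its full effect only if an accepted update enters at the right moment, and the accepted updates are selected by the entire past.

\section{HLF Transaction Flow}
\label{sec:flow}

This section recalls the parts of the consensus process that enter the analysis; see \cite{Fabric,Source} for details. The ledger stores a value and a version number under each key.

\subsubsection{Endorsing Phase}
A transaction is simulated against the ledger and records the current version of its key. It is then sent to the ordering service.

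\subsubsection{Ordering Phase}
The first transaction of a new block starts a timer. The block is cut when it holds $B$ transactions or when the timer reaches the timeout $\tau$, whichever happens first. Blocks are agreed on and delivered in sequence.

\subsubsection{Validation Phase}
A peer checks and commits the blocks in sequence, possibly in several pipelined steps \cite{Sollu}. A transaction passes the MVCC verification only if the version it recorded is still current, and it then changes the version. A failed transaction remains in its block but leaves the status unchanged.

\section{HLF Blockchain-Enabled Monitoring Network}
\label{sec:model}

\subsection{System Model}

As in \cite{Source}, we follow one target key. Its packets reach the base station as a stationary Poisson process of rate $\rho=\rho_s\zeta$, where $\rho_s$ is the generation rate and $\zeta$ is the target STP. The constant transmission latency $Y$ only replaces $v$ by $v-Y$, so we set $Y=0$.

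A packet records the version on arrival. It reaches the ordering service after an i.i.d. endorsing latency, which is independent of everything else and may have any distribution on $[0,\infty)$. Transactions for other keys reach the ordering service as an independent Poisson process of rate $\rho_0>0$. By the displacement theorem, the total input to the ordering service is Poisson with rate $\lambda=\rho+\rho_0$. The labels of its transactions (target or not, and endorsing latency) are i.i.d. and independent of its arrival instants. The network starts empty at time $0$, and earlier input to the ordering service is ignored.

Let $1\le B<\infty$ and $0<\tau<\infty$. Block $n$ holds $N_n$ transactions and is cut at time $t_n=C_1+\dots+C_n$, with $t_0=0$. The pairs $(C_n,N_n)$ are i.i.d. Each block then visits $K\ge1$ FCFS single-server stages, which represent agreement, delivery, verification and commitment. Given the input, the service times $S_{n,j}\ge0$ are independent. The law of $S_{n,j}$ depends only on $j$ and $N_n$, and is stochastically nondecreasing in $N_n$. An example is a random overhead plus a random cost per transaction.

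Block $n$ leaves stage $j$ at time
\begin{equation}
D_{n,j}=\max\{D_{n-1,j},D_{n,j-1}\}+S_{n,j},\qquad D_{n,0}=t_n,\quad D_{0,j}=0. \label{eq:rec}
\end{equation}
Its transactions are validated at time $D_n=D_{n,K}$, in any order.

We omit the index $n$ for a generic block. Every stage is assumed to be stable and light-tailed in Cram\'er's sense: for some $\beta_j>0$ and $\epsilon_0>0$,
\begin{equation}
u_j=\frac{\E[S_j]}{\E[C]}<1,\qquad \E\big[e^{\beta_j(S_j-C)}\big]=1,\qquad \E\big[e^{(\beta_j+\epsilon_0)S_j}\big]<\infty. \label{eq:cramer}
\end{equation}
For instance, stable stages with positive bounded or Gamma service times satisfy \eqref{eq:cramer}. The number $\beta_j$ is the classical latency exponent of stage $j$ alone. We put $\beta=\min_j\beta_j$.

\subsection{Analysis of Consensus Latency}

We use two consequences of \eqref{eq:cramer}. First, by strict convexity, for $x>0$,
\begin{equation}
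\E\big[e^{x(S_j-C)}\big]<1\iff x<\beta_j. \label{eq:below}
\end{equation}
Second, $C$ is at most $\tau$ plus the wait for the first transaction, which is exponential with rate $\lambda$ and independent of the service times. The service times are independent given $N\le B$. Hence
\begin{equation}
\E\Big[\exp\Big(y_0C+\sum_{j=1}^K y_jS_j\Big)\Big]<\infty\quad\text{if } y_0<\lambda \text{ and all } y_j\le\beta_j+\epsilon_0. \label{eq:finite}
\end{equation}

We regard block generation as stage $0$, with $S_{n,0}=C_n$. A \emph{path to block $n$} goes from $(1,0)$ to $(n,K)$, increasing either the block index or the stage index by one at each step. It \emph{turns} in a block if it changes stage there. Its weight $w(\pi)$ is the sum of $S_{h,j}$ over its cells. Iterating \eqref{eq:rec} gives
\begin{equation}
D_n=\max\{w(\pi):\pi\text{ is a path to block }n\}. \label{eq:path}
\end{equation}

\begin{lemma}\label{lem:latency}
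For $0<x<\beta$, we have $\sup_n\E[e^{x(D_n-t_n)}]<\infty$.
\end{lemma}
\begin{proof}
Bound the expectation by the sum of $\E[e^{x(w(\pi)-t_n)}]$ over all paths. At most $d^K$ paths leave stage $0$ in block $n-d+1$. For such a path, earlier blocks contribute the factor $1$. The at most $K$ turning blocks contribute bounded factors by \eqref{eq:finite}. Each other block contributes at most $\max_{j\ge1}\E[e^{x(S_j-C)}]<1$. The sum over $d$ converges.
\end{proof}

For $0\le\theta\le\beta$ and $1\le i\le K$, let $\Lambda_i(\theta)$ be the unique nonnegative solution of
\begin{equation}
\E\big[e^{\theta S_i-\Lambda_i(\theta)C}\big]=1. \label{eq:Lambda}
\end{equation}
It plays the role of the cumulant generating function of the work brought to stage $i$ per unit time. It is continuous, and Jensen's inequality and \eqref{eq:below} give
\begin{equation}
0<u_i\theta\le\Lambda_i(\theta)<\theta\qquad(0<\theta<\beta). \label{eq:Lbounds}
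\end{equation}
For stages $a,b\in\{0,\dots,K\}$, define
\begin{equation}
M_{ab}(\theta,\gamma)=\E\big[e^{\theta(S_a-C)+\gamma(S_b-C)}\big].
\end{equation}
Call $(a,b,i)\in\{1,\dots,K\}^3$ \emph{admissible} if $a\le i$, and define
\begin{equation}
\theta^*=\inf\big\{\theta\in(0,\beta]:\ M_{ab}(\theta,\Lambda_i(\theta))\ge1\text{ for some admissible }(a,b,i)\big\}. \label{eq:theta}
\end{equation}

These quantities are explicit in the HLF parameters. After conditioning on $N$, each expectation above has the form
\begin{equation}
\E\big[g(N)e^{-xC}\big]=\frac{\lambda}{\lambda+x}\bigg[e^{-(\lambda+x)\tau}\sum_{n=1}^{B-1}g(n)\frac{(\lambda\tau)^{n-1}}{(n-1)!}+g(B)\Big(\frac{\lambda}{\lambda+x}\Big)^{B-1}G_{B-1}\big((\lambda+x)\tau\big)\bigg], \label{eq:closed}
\end{equation}
where $g$ is a product of conditional moment generating functions and $G_m(y)=1-e^{-y}\sum_{n=0}^{m-1}y^n/n!$.

\begin{lemma}\label{lem:theta}
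We have
\begin{equation}
\frac\beta2<\theta^*\le\min_{1\le a\le i\le K}\frac{\beta_a}{1+u_i}<\beta. \label{eq:range}
\end{equation}
For admissible $(a,b,i)$ and $0<\theta\le\theta^*$, the function $M_{ab}$ is finite and continuous near $(\theta,\Lambda_i(\theta))$. Some admissible triple satisfies $M_{ab}(\theta^*,\Lambda_i(\theta^*))=1$.
\end{lemma}
\begin{proof}
By \eqref{eq:below}, $M_{aa}(\theta,\Lambda_i(\theta))<1$ if and only if $\theta+\Lambda_i(\theta)<\beta_a$. With \eqref{eq:Lbounds}, this gives the upper bound in \eqref{eq:range}. If $0<\theta\le\beta/2$, then $\theta+\Lambda_i(\theta)<\beta$, and H\"older's inequality gives $M_{ab}(\theta,\Lambda_i(\theta))<1$ for all triples. Thus $\theta^*\ge\beta/2$.

For $\theta\le\theta^*$ and $a\le i$, we have $\theta+\Lambda_i(\theta)\le\beta_a$ and $\Lambda_i(\theta)<\beta$. Finiteness and continuity follow from \eqref{eq:finite} and dominated convergence. The maximum over admissible triples therefore equals $1$ at $\theta^*$, which also excludes $\theta^*=\beta/2$.
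\end{proof}

Let $\E_x$ denote the expectation for one block when the total input rate is $x$.

\begin{lemma}\label{lem:thin}
Let $\phi\ge0$ be a function of $(C,S_1,\dots,S_K)$.
\begin{enumerate}
\item If $\phi$ is nonincreasing in $C$ and nondecreasing in each $S_j$, then $\E_x[\phi]$ is nondecreasing in $x$.
\item If transactions are marked independently with probability $r/\lambda<1$, then
\[
\E_\lambda[\phi\,;\ \text{the block has no marked transaction}]=\E_{\lambda-r}[\phi\,e^{-rC}].
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Write the inter-arrival times as $\xi_l/x$ with unit exponentials $\xi_l$. As $x$ grows, $C=\xi_1/x+\min\{\tau,(\xi_2+\dots+\xi_B)/x\}$ decreases and $N$ does not decrease. Coupling the service times through their quantile functions proves 1).

For 2), form a block from the unmarked stream alone. The true block has no marked transaction exactly when the independent marked stream has no point before this block is cut. In that case the two blocks coincide.
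\end{proof}

\section{AoI Analysis of HeMN}

Each target packet has an arrival instant $A$ at the base station and a validation instant $U\ge A$, with $U>0$. Following \cite{Source}, we call a packet \emph{effective} if it passes the MVCC verification. Let $A_k$ and $U_k$ be the instants of the $k$th effective packet, with $A_0=U_0=0$. By Sec.~\ref{sec:flow}, this packet is the first to be validated among those arriving after $U_{k-1}$. Hence
\begin{equation}
A_k>U_{k-1},\qquad\text{and every packet with }U<U_k\text{ has }A\le U_{k-1}. \label{eq:mvcc}
\end{equation}
If no such packet exists, we put $U_k=\infty$. The AoI is $\Delta(t)=t-A_k$ for $U_k\le t<U_{k+1}$, and
\begin{equation}
\PV=\limsup_{T\to\infty}\frac1T\int_0^T\P[\Delta(t)\ge v]\,dt. \label{eq:def}
\end{equation}

The next lemma bounds the AoI without identifying the effective packets.

\begin{lemma}\label{lem:two}
If two packets, effective or not, satisfy $A'\le U'<A''\le U''\le t$, then $\Delta(t)<t-A'$.
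\end{lemma}
\begin{proof}
Let $U_k\le t<U_{k+1}$. By \eqref{eq:mvcc}, $A''\le U_k$. So $0<U'<U_k$ and $k\ge1$. Applying \eqref{eq:mvcc} again gives $A'\le U_{k-1}<A_k$.
\end{proof}

\subsection{Exact Decay Rate}

The form of \eqref{eq:theta} can be anticipated from a single stage. If an effective packet has a long latency $X$, the next one waits for the work that arrives during $X$. The exponential moment of order $\theta$ of the two latencies together is then roughly $\E[e^{(\theta+\Lambda_1(\theta))X}]$, which is finite when $\theta+\Lambda_1(\theta)<\beta$. The following theorem gives the result for any number of stages.

\begin{theorem}\label{thm:main}
In the HeMN of Sec.~\ref{sec:model},
\begin{equation}
\lim_{v\to\infty}-\frac1v\log\PV=\min\{\rho,\theta^*\},
\end{equation}
where $\theta^*$ is given by \eqref{eq:theta} and satisfies \eqref{eq:range}. The same holds with $\liminf$ in \eqref{eq:def}.
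\end{theorem}

\begin{proof}
Steps 1 and 2 bound the violation probability from above, and Steps 3--6 bound it from below.

\emph{Step 1: reduction to an exponential moment.}
Fix $0<\theta<\min\{\rho,\theta^*\}$. Mark the target packets whose endorsing latency is at most $x_0$, where $x_0$ is so large that their rate $r$ exceeds $\theta$. Call a block marked if it contains a marked packet, and put $\tau_0=\tau+x_0$. A marked block $h$ contains a packet with $A\ge t_h-\tau_0$ and $U=D_h$.

For $l\ge1$, define three indices $l\le m<\sigma\le n$. Block $m$ is the first marked block with $m\ge l$. Block $\sigma$ is the first block with $t_\sigma>D_m+\tau_0$. Block $n$ is the first marked block with $n\ge\sigma$. Put $R_l=D_n-t_{l-1}$. Lemma~\ref{lem:two}, applied to marked packets of blocks $m$ and $n$, gives $\Delta(t)<t-t_l+\tau_0$ for $t\ge D_n$.

Let $t\ge v\ge\tau_0$, and choose $l$ with $t_{l-1}<t-v+\tau_0\le t_l$. Then $\Delta(t)\ge v$ forces
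\[
t_{l-1}+v-\tau_0<t<t_{l-1}+R_l .
\]
With probability tending to one as $T\to\infty$, only indices $l\le 2T/\E[C]$ occur for $t\le T$. Therefore
\begin{equation}
\PV\le\frac{2}{\E[C]}\sup_l\E\big[(R_l+\tau_0-v)^+\big]\le\frac{2e^{-\theta(v-\tau_0)}}{\theta\,\E[C]}\sup_l\E\big[e^{\theta R_l}\big]. \label{eq:reduce}
\end{equation}

\emph{Step 2: a sum over pairs of paths.}
For a small $\epsilon>0$, put $\gamma_0=\theta+\epsilon$ and $\gamma_j=\epsilon+\max_{i\ge j}\Lambda_i(\theta)$ for $1\le j\le K$. We can choose $\epsilon$ so that, for every $j$, we have $\gamma_j<\beta$ and
\begin{align}
M_{ab}(\theta,\gamma_j)&<1&&\text{for }0\le a\le j,\ 0\le b\le K,\ (a,b)\ne(0,0), \label{eq:c1}\\
\E\big[e^{\theta S_a-\gamma_jC}\big]&<1&&\text{for }j\le a\le K. \label{eq:c2}
\end{align}
Indeed, \eqref{eq:c1} follows from \eqref{eq:theta} and Lemma~\ref{lem:theta} if $a,b\ge1$, and from \eqref{eq:below} otherwise. Inequality \eqref{eq:c2} follows from \eqref{eq:Lambda} and \eqref{eq:Lbounds}. Note that $M_{00}=1$.

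Let $\pi$ and $\pi'$ be maximizing paths to blocks $n$ and $m$, and let $j$ be the highest stage that $\pi$ visits in block $m$. Since $t_{\sigma-1}\le D_m+\tau_0$,
\begin{equation}
\theta R_l\le\theta\big(w(\pi)-t_{l-1}\big)+\gamma_j\big(w(\pi')-t_{\sigma-1}\big)+\beta\tau_0. \label{eq:twopaths}
\end{equation}
We bound $e^{\theta R_l}$ by summing the exponential of the right side over all deterministic choices of $(m,\sigma,n,\pi,\pi')$. In each term we keep only the indicator that the blocks in $[l,m)$ and $[\sigma,n)$ are unmarked. The expectation of a term then factorizes over the blocks.

Call a block exceptional if it is $m$ or $n$, or if one of the paths turns in it. There are at most $2K+2$ such blocks. In any other block $h$, the path $\pi$ uses a single stage $a$, and for $h<m$ the path $\pi'$ uses a single stage $b$. We have $a\le j$ for $h<m$ and $a\ge j$ for $h>m$. The factor of block $h$ is
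\begin{align*}
h<l:&\quad M_{ab}(\theta,\gamma_j),\\
l\le h<m:&\quad \E_{\lambda-r}\big[e^{-(r-\theta)C}e^{\theta(S_a-C)+\gamma_j(S_b-C)}\big]<M_{ab}(\theta,\gamma_j)\le1,\\
m<h<\sigma:&\quad \E\big[e^{\theta S_a-\gamma_jC}\big]<1,\\
\sigma\le h<n:&\quad \E_{\lambda-r}\big[e^{-(r-\theta)C}e^{\theta(S_a-C)}\big]<\E\big[e^{\theta(S_a-C)}\big]\le1,
\end{align*}
where the second and fourth lines use both parts of Lemma~\ref{lem:thin}. Only finitely many values occur. Hence all these factors are at most some $\kappa\in(0,1)$, except for the factor $1$ when $h<l$ and $a=b=0$.

An exceptional block $h\le m$ contributes at most $\theta C+\theta\sum_{a=1}^{j}S_a+\gamma_j\sum_{b=1}^KS_b$ to \eqref{eq:twopaths}. An exceptional block $h>m$ contributes at most $\theta C+\theta\sum_{a=1}^KS_a$. We have $\theta<\lambda$, and $\theta+\gamma_j<\beta_a$ for $1\le a\le j$ by \eqref{eq:c1} with $b=a$. By \eqref{eq:finite}, the factors of exceptional blocks are at most a constant $\Xi\ge1$.

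Let $h_0$ be the smaller of $l$ and the first block in which either path turns, and put $d=n-h_0+1$. Given $d$, each of $h_0,m,\sigma$ has at most $d$ values, and each path has at most $d^K$. Therefore, uniformly in $l$,
\[
\E\big[e^{\theta R_l}\big]\le e^{\beta\tau_0}(\Xi/\kappa)^{2K+2}\sum_{d\ge1}d^{2K+3}\kappa^d<\infty .
\]
With \eqref{eq:reduce}, this shows that the decay rate is at least $\min\{\rho,\theta^*\}$.

\emph{Step 3: two tilted laws.}
For $t\ge v$, the absence of target arrivals in $(t-v,t]$ implies $\Delta(t)\ge v$. Hence $\PV\ge e^{-\rho v}$, and it remains to show that the decay rate is at most $\theta^*$.

From now on, let $\theta=\theta^*$ and $\gamma=\Lambda_i(\theta)$, where $(a,b,i)$ is an admissible triple with $M_{ab}(\theta,\gamma)=1$. Define laws $Q_1$ and $Q_2$ for $(C,N,S_1,\dots,S_K)$ by
\[
\frac{dQ_1}{d\P}=e^{\theta(S_a-C)+\gamma(S_b-C)},\qquad \frac{dQ_2}{d\P}=e^{\theta S_i-\gamma C}.
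\]
Let $c_1$ and $s_j$ be the means of $C$ and $S_j$ under $Q_1$, and put $y_j=s_j-c_1$. Let $c_2$ and $s'$ be the means of $C$ and $S_i$ under $Q_2$. All are finite by \eqref{eq:finite}.

We claim that $y_a,y_b>0$. The relative entropy of $Q_1$ with respect to $\P$ is $I=\theta y_a+\gamma y_b$, and it is positive because the density is not constant. Applying Jensen's inequality to $\E_{Q_1}[e^{\beta_j(S_j-C)}\,d\P/dQ_1]=1$ gives $I\ge\beta_jy_j$ for all $j$. If $y_b\le0$, then $\theta y_a\ge I>0$ and $\theta y_a\ge\beta_ay_a$, which contradicts $\theta<\beta$. The case $y_a\le0$ contradicts $\gamma<\beta$ in the same way. In particular,
\[
q=\max_js_j/c_1>1 .
\]

\emph{Step 4: building the backlog.}
We have $\P[C\ge1]\ge e^{-\lambda}$. By Lemma~\ref{lem:latency}, there is a constant $z$ such that, for every $m\ge1$,
\begin{equation}
\P[C_m\ge1,\ D_m-t_m\le z]\ge e^{-\lambda}/2. \label{eq:start}
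\end{equation}
Condition on any history of the first $m$ blocks in this event. In Steps 4 and 5, we renumber block $m$ as block $0$ and measure time from its cut. Thus all earlier blocks are committed by time $z$.

Fix $\eta\in(0,1/2)$ so small that $\omega=(1-\eta)/q<1-2\eta$. For a large integer $n$, put
\[
n'=\lfloor(1-\eta)ny_b/c_2\rfloor,\qquad V=y_a+(1-\eta)y_bs'/c_2 .
\]
Let $Q$ be the product law under which blocks $1,\dots,n$ follow $Q_1$ and the next $n'$ blocks follow $Q_2$. Let $\mathcal G$ be the event that, within each of these two stretches, all partial sums of $C$ and of each $S_j$ are within $\delta_n$ of their $Q$-means. By the strong law of large numbers, we can choose $\delta_n=o(n)$ with $Q(\mathcal G)\ge1/2$.

A path consists of $K+1$ stretches along single stages. Hence, on $\mathcal G$ and uniformly in $1\le h\le n$,
\begin{equation}
t_h=hc_1+o(n),\qquad D_h=qhc_1+o(n). \label{eq:fluid}
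\end{equation}
Following stage $b$ through the first stretch gives, for large $n$,
\begin{equation}
D_n\ge n(c_1+y_b)-o(n)>n\big(c_1+(1-\eta)y_b\big)+o(n)=t_{n+n'}. \label{eq:trapped}
\end{equation}
Since $a\le i$, we may also follow stage $a$ through the first stretch and stage $i$ through the second. This gives
\begin{equation}
D_{n+n'}\ge ns_a+n's'-o(n)=n(c_1+V)-o(n). \label{eq:late}
\end{equation}
On $\mathcal G$, the logarithm of $dQ/d\P$ is
\[
nI+n'(\theta s'-\gamma c_2)+o(n)=n(\theta V+\eta\gamma y_b)+o(n).
\]
Consequently,
\begin{equation}
\P[\mathcal G]\ge\exp\big(-n(\theta V+\eta\gamma y_b)-o(n)\big). \label{eq:cost}
\end{equation}

\emph{Step 5: placing an effective packet in block $n$.}
Excluding target packets from all earlier blocks would change the exponent. Instead, we exclude them from a small fraction of the blocks, so that the effective packets follow a geometric sequence ending at block $n$.

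Let $J$ be the least integer with $\omega^J\le\eta$, and put $n_g=\lfloor\omega^gn\rfloor$ for $0\le g\le J$. Let $\mathcal H$ be the following event on the labels:
\begin{itemize}
\item the first transaction of each block $n_g$ is marked, in the sense of Step 1;
\item there is no target packet in the blocks $1\le h<n_J$;
\item for each $g<J$, there is no target packet in the blocks $(1-2\eta)n_g<h<n_g$.
\end{itemize}
For large $n$ these requirements concern disjoint blocks, since $\omega<1-2\eta$. At most $\eta n(1+2q/(q-1))$ blocks must be free of target packets, and each has at most $B$ transactions. The labels are independent of the block variables, and a transaction is not a target packet with probability $\rho_0/\lambda>0$. Thus
\begin{equation}
\P[\mathcal H\mid\mathcal G]\ge(r/\lambda)^{J+1}e^{-\chi\eta n},\qquad \chi=B\Big(1+\frac{2q}{q-1}\Big)\log\frac{\lambda}{\rho_0}. \label{eq:steer}
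\end{equation}

On $\mathcal G\cap\mathcal H$ and for large $n$, every block $n_g$ contains an effective packet. For $g=J$, the previous update occurs by time $z<t_{n_J}-\tau_0$, so the marked packet of block $n_J$ arrives after it. Hence either this packet or another one in the same block is effective. Suppose that the claim holds for $g+1$. By \eqref{eq:fluid},
\[
D_{n_{g+1}}=(1-\eta)n_gc_1+o(n).
\]
The blocks $n_{g+1}<h\le(1-2\eta)n_g$ are cut before this instant, so their target packets are invalid. The remaining blocks before $n_g$ have no target packet. The marked packet of block $n_g$ arrives no earlier than $t_{n_g}-\tau_0>D_{n_{g+1}}$. This proves the claim for $g$.

In particular, an update occurs at $D_n$. By \eqref{eq:trapped}, all target packets in blocks $n+1,\dots,n+n'$ are invalid. Hence $\Delta(t)\ge t-t_n$ for $t_n\le t<D_{n+n'}$. Take
\[
n=\Big\lceil\frac{v}{(1-\eta)V}\Big\rceil,\qquad t^*=n\big(c_1+(1-\eta/2)V\big).
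\]
By \eqref{eq:fluid} and \eqref{eq:late}, for large $v$ we have $\Delta(t)\ge v$ throughout $(t^*-1,t^*]$.

\emph{Step 6: time averaging.}
Return to the original numbering. By \eqref{eq:start}, \eqref{eq:cost} and \eqref{eq:steer}, the event that $C_m\ge1$ and $\Delta\ge v$ on $(t_m+t^*-1,t_m+t^*]$ has probability at least
\[
p_v=\exp\big(-n(\theta V+\eta\gamma y_b+\eta\chi)-o(n)\big),
\]
uniformly in $m$. These unit intervals are disjoint for distinct $m$ with $C_m\ge1$. With probability tending to one as $T\to\infty$, all those with $m\le T/(2\E[C])$ lie in $[0,T]$. So the $\liminf$ in \eqref{eq:def} is at least $p_v/(2\E[C])$. The decay rate is therefore at most
\[
\frac{\theta V+\eta(\gamma y_b+\chi)}{(1-\eta)V}.
\]
Since $V\ge y_a>0$ and $\chi$ does not depend on $\eta$, letting $\eta\to0$ completes the proof.
\end{proof}

Note that the formula of \cite{Source} is at most $\rho\,\E[(X+X'+T_{\rm int}-v)^+]$, where $X$ and $X'$ are independent latencies and $T_{\rm int}$ is an independent exponential variable with rate $\rho$. Suppose that the endorsing latency is bounded. By Lemma~\ref{lem:latency} and $N\le B$, the latency of a typical transaction has exponential moments of every order below $\beta$. Even if that formula is given the exact latency distribution, it thus decays at rate at least $\min\{\rho,\beta\}$. Whenever $\rho>\theta^*$, it is too small by a factor that grows exponentially in $v$. By \eqref{eq:range}, $\theta^*/\beta$ approaches $1/2$ when the load of the worst stage, or of any later stage, approaches one.

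In several cases only the triples with $a=b$ matter.

\begin{corollary}\label{cor:pair}
Suppose that $K=1$, or that the service time laws do not depend on $N$, as is the case when $B=1$. Then
\begin{equation}
\theta^*=\sup\big\{\theta\in(0,\beta):\ \theta+\Lambda_i(\theta)<\beta_a\ \text{ for all }1\le a\le i\le K\big\}. \label{eq:pair}
\end{equation}
\end{corollary}
\begin{proof}
The inequalities in \eqref{eq:pair} say that $M_{aa}(\theta,\Lambda_i(\theta))<1$, and their left sides increase with $\theta$. This settles $K=1$. In the other case, assume that they hold and fix an admissible triple with $b\ne a$. Put $\gamma=\Lambda_i(\theta)$ and $x=\theta+\gamma$, so that $x<\min\{\beta_a,\beta_i\}$. If $\Lambda_b(\theta)\ge\gamma$, then also $x<\beta_b$, and H\"older's inequality gives $M_{ab}(\theta,\gamma)<1$.

Otherwise, let $f_j(y)=y^{-1}\log\E[e^{yS_j}]$, which is nondecreasing, and let $L=-x^{-1}\log\E[e^{-xC}]$. The service times are independent of $C$, so $\Lambda_b(\theta)<\Lambda_i(\theta)$ implies $f_b(\theta)<f_i(\theta)$. Using $\gamma<\theta<x$ and \eqref{eq:below},
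\[
f_b(\gamma)\le f_b(\theta)<f_i(x)<L,\qquad f_a(\theta)\le f_a(x)<L .
\]
Hence $\log M_{ab}(\theta,\gamma)=\theta f_a(\theta)+\gamma f_b(\gamma)-xL<0$.
\end{proof}

In \eqref{eq:pair}, stage $a$ delays one update. The transactions held up behind it must then pass stage $i$ before the next update can. This explains the restriction $a\le i$, which makes the order of the stages matter.

\begin{corollary}\label{cor:stp}
Fix $\rho_s$, $\rho_0$, $B$, $\tau$ and the service time laws. On any interval of target STPs $\zeta$ where \eqref{eq:cramer} holds, $\theta^*$ is nonincreasing in $\zeta$. The decay rate therefore increases as long as $\rho_s\zeta<\theta^*$ and is nonincreasing afterwards.
\end{corollary}
\begin{proof}
Let primes denote quantities at a larger STP, and let $0<\theta<\theta^{*\prime}$. Lemma~\ref{lem:thin} gives $\beta\ge\beta'$, $\Lambda_i(\theta)\le\Lambda_i'(\theta)$ and $M_{ab}\le M'_{ab}$. For an admissible triple, the convex function $M'_{ab}(\theta,\cdot)$ is below $1$ at $0$ and at $\Lambda_i'(\theta)$, and so also at $\Lambda_i(\theta)$. Hence $M_{ab}(\theta,\Lambda_i(\theta))<1$, and $\theta^*\ge\theta^{*\prime}$.
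\end{proof}

\subsection{Guarantees for Arbitrary Latencies}

We now drop the model of Sec.~\ref{sec:model}. A \emph{trace} is any deterministic or random collection of packets $(A,U)$, finitely many of which are validated in bounded time. Its effective packets obey \eqref{eq:mvcc}. Let
\[
\Delta^\circ(t)=t-\max\big(\{0\}\cup\{A:U\le t\}\big)
\]
be the AoI of the same trace without MVCC verification, and define $\P[\mathrm{AoI}^\circ\ge x]$ as in \eqref{eq:def}. This is the ordinary AoI of the network, for which many tail bounds are available \cite{Champati2,Fidler}. The next theorem converts any such bound into a guarantee for the ledger.

\begin{theorem}\label{thm:free}
Let $F:[0,\infty)\to[0,1]$ be nonincreasing with $F(0)=1$, and let $v>0$. Over all traces with $\P[\mathrm{AoI}^\circ\ge x]\le F(x)$ for every $x\ge0$,
\begin{equation}
\sup\PV=\sup_{v/2<y\le v}\ \inf_{0\le x<y}\frac{2y-v}{y-x}F(x)\ \le\ 2F(v/2). \label{eq:free}
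\end{equation}
Moreover, $\int_0^T\Delta(t)\,dt\le3\int_0^T\Delta^\circ(t)\,dt$ for every trace and every $T$, and the constant $3$ cannot be reduced.
\end{theorem}

\begin{proof}
Let $\Psi$ be the middle expression in \eqref{eq:free}. Taking $x=v/2$ gives $\Psi\le2F(v/2)$.

The update instants divide $[0,T]$ into intervals of lengths $T_1,T_2,\dots$, the last one being truncated at $T$. Put $T_0=0$. By \eqref{eq:mvcc}, at time $s$ into the $k$th interval,
\begin{equation}
\Delta^\circ\ge s,\qquad\Delta\le s+T_{k-1}. \label{eq:sandwich}
\end{equation}
The factor $3$ follows by integration, since $\sum_kT_{k-1}T_k\le\sum_kT_k^2$. (The same constant arises in a similar way in the 123 theorem of \cite{AlonYuster}.)

By \eqref{eq:sandwich}, the violation time in the $k$th interval is at most
\[
(T_{k-1}+T_k-v)^+-(T_{k-1}-v)^+\le\big[(T_{k-1}-v/2)^+-(T_{k-1}-v)^+\big]+(T_k-v/2)^+ .
\]
The bracket is nonnegative. Summing over $k$ bounds the time average in \eqref{eq:def} by $2H_T(v/2)-H_T(v)$, where
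\[
H_T(x)=\frac1T\,\E\Big[\sum_k(T_k-x)^+\Big]\le\frac1T\int_0^T\P[\Delta^\circ(t)\ge x]\,dt .
\]
Each $H_T$ is convex and nonincreasing with values in $[0,1]$. Apply Helly's selection theorem along a sequence attaining the $\limsup$ in \eqref{eq:def}. This yields a convex nonincreasing $H$ with $0\le H\le F$ and $\PV\le2H(v/2)-H(v)$.

We may assume that $h=H(v/2)>0$. Let $h-c(x-v/2)$, with $c\ge0$, be a supporting line of $H$ at $v/2$. If $c\ge2h/v$, then $y=v/2+h/c$ lies in $(v/2,v]$ and $F(x)\ge c(y-x)$. So $\Psi\ge c(2y-v)=2h\ge\PV$. If $c<2h/v$, put $p=h+cv/2$. The supporting line gives $\PV\le p$ and $F(x)\ge p-cx\ge p(1-x/v)$. Taking $y=v$ shows that $\Psi\ge p$.

For sharpness, fix $y\in(v/2,v]$ with $c=\inf_{0\le x<y}F(x)/(y-x)>0$, and note that $cy\le1$. A \emph{cycle} of length $y$ has two packets, which arrive $\delta$ after its start and $\delta$ before its end. Both are validated at its end, in that order, so only the first is effective. In a run of cycles, after the first cycle, $\Delta^\circ$ sweeps $[\delta,y+\delta)$ and $\Delta$ sweeps $[y-\delta,2y-\delta)$.

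Let the $g$th run have $g$ cycles, with $\delta\to0$ as $g\to\infty$. Follow it by a period of length $g(1/c-y)$ in which packets are validated on arrival, with spacing tending to zero. Cycles then occupy a fraction $cy$ of the time. This trace has $\P[\mathrm{AoI}^\circ\ge x]=c(y-x)^+\le F(x)$ for $x>0$, and $\PV=c(2y-v)$. Using cycles alone gives the average ages $y/2$ and $3y/2$.
\end{proof}

Finally, we determine what a fitted latency distribution guarantees by itself. Call a system \emph{causal} if its validation instants are stopping times of a filtration with respect to which the target arrivals are Poisson.

\begin{corollary}\label{cor:gamma}
Consider a causal system with target arrivals of rate $\rho$ on $(0,\infty)$. Suppose that the latency of each packet has the law of a Gamma variable $X$ with shape $\alpha$ and rate $\beta\le\rho$, with arbitrary dependence between packets. Then
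\begin{equation}
\PV\le\rho\,\E\big[(X+T_{\rm int}-v/2)^+\big]+\rho\,\E\big[(X-v/2)^+\big], \label{eq:gamma}
\end{equation}
where $T_{\rm int}$ is exponential with rate $\rho$ and independent of $X$. The decay rate is at least $\beta/2$, and it equals $\beta/2$ for some such system.
\end{corollary}
\begin{proof}
We split the peak AoI as in the proof of Theorem~\ref{thm:free}. Let $X_k=U_k-A_k$. Let $W_k$ be the time from $U_k$ to the next arrival, and let $X_k'$ be the latency of that arrival. By \eqref{eq:mvcc}, $U_{k+1}\le U_k+W_k+X_k'$. So the violation time in $[U_k,U_{k+1})$ is at most
\[
(X_k+W_k-v/2)^++(X_k'-v/2)^+ .
\]
As $k\ge1$ varies, a packet occurs at most once in each of these two terms. We may therefore sum both terms over all packets, effective or not. For each packet, the time from its validation to the next arrival is exponential and independent of its latency, by causality. For any $\epsilon>0$, with probability tending to one, only the first $(\rho+\epsilon)T$ packets are involved in $[0,T]$. The interval with $k=0$ has finite mean length and does not affect the limit. This gives \eqref{eq:gamma}, whose right side has decay rate $\beta/2$.

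Conversely, let all packets share one latency $X$, independent of the arrivals. Updates are then at least $X$ apart, and the AoI is below $v$ for at most $(v-X)^+$ after each one. For $v\ge2$, this gives $\PV\ge\frac{4}{v+2}\P[X\ge v/2+1]$, which has decay rate $\beta/2$.
\end{proof}

\section{Numerical Results}

In this section, we evaluate the formulas for $B=1$, where $\Lambda_i(\theta)=\lambda(\E[e^{\theta S_i}]-1)$. All values are computed from the analysis; none is a measurement. Rates are per second.

For one exponential stage with rate $\mu>\lambda$, we have $\beta=\mu-\lambda$, and Corollary~\ref{cor:pair} gives
\begin{equation}
\theta^*=\mu-\sqrt{\lambda\mu}=\frac{\beta}{1+\sqrt{\lambda/\mu}} . \label{eq:mm1}
\end{equation}

Table~\ref{tab:order} uses $\lambda=50$, $\rho=15$ and two kinds of stage. The \emph{busy} stage is exponential with $\mu=55$. The \emph{stalling} stage takes no time, except that with probability $2\times10^{-4}$ it takes an exponential time of mean one second. Its load is only $0.01$. Both orders of the two stages have the same $\beta$. However, when stalls precede the busy stage, as with pauses in ordering followed by loaded validation, the AoI decay rate falls from $0.90$ to $0.52$.

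\begin{table}[h]
\centering
\caption{Latency exponent and AoI decay rate}
\label{tab:order}
\begin{tabular}{|l|c|c|}
\hline
Stages & $\beta$ & $\min\{\rho,\theta^*\}$\\ \hline
Busy & 5.00 & 2.56\\
Stalling & 0.99 & 0.90\\
Busy, then stalling & 0.99 & 0.90\\
Stalling, then busy & 0.99 & 0.52\\ \hline
\end{tabular}
\end{table}

Next, we consider the target STP. By Corollary~\ref{cor:stp} and \eqref{eq:mm1}, the decay rate of one exponential stage is largest at
\[
\rho=\tfrac12\Big(3\mu-\sqrt{5\mu^2+4\mu\rho_0}\Big).
\]
For $\mu=55$, $\rho_0=35$ and $\rho_s=15$, this gives $\zeta\approx0.46$ and the decay rate $6.96$. Maximizing $\min\{\rho,\beta\}$ would instead select $\zeta\approx0.67$ and predict the rate $10$, whereas the true rate there is $5.25$.

All the fitted parameters in \cite[Table I]{Source} satisfy $\beta<\rho_s\zeta$, so Corollary~\ref{cor:gamma} applies to them. At $\zeta=0.6$, the i.i.d. formula decays at rate $2.84$, while the fitted distribution alone guarantees $1.42$. This does not contradict the agreement with experiments reported in \cite{Source}, which concerns moderate violation probabilities.

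\section{Conclusion}

We have determined the decay rate of the AoI violation probability in a model of HLF with Poisson traffic, size-or-timeout blocks and light-tailed FCFS stages. The MVCC verification makes the AoI depend on two consecutive latencies, and the first generates the backlog seen by the second. The resulting exponent $\theta^*$ lies strictly between $\beta/2$ and $\beta$, can depend on the order of the stages, and is computable from the block size, the timeout and the target STP through \eqref{eq:theta} and \eqref{eq:closed}. Theorem~\ref{thm:main} does not determine the subexponential prefactor, and it does not cover heavy-tailed service times or the early removal of conflicting transactions \cite{Ruan}. Theorem~\ref{thm:free} gives a sharp bound at every finite target AoI, with no assumption on how the latencies arise.

\end{document}
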